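# A SHORT PROOF OF THE MOMENT FORMULA FOR RANDOM MATRICES WITH BOUNDED ENTRIES AND A RANK-ONE PATTERN OF VARIANCES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf{A}_n=(\mathbf{a}_{ij}/\sqrt n)_{i,j=1}^n$ be a real symmetric matrix in which the $\mathbf{a}_{ij}$, $i\le j$, are independent, centered and uniformly bounded, with variances $\sigma_i\sigma_j$. Suppose that all power means of the positive sequence $\{\sigma_i\}$ converge. Under a further growth condition, Preciado and Rahimian proved that the empirical spectral distribution of $\mathbf{A}_n$ converges weakly with probability one, and found the moments of the limit in closed form. We give a short, self-contained proof of their theorem, which does not need the growth condition. We group the terms of $\operatorname{trace}(\mathbf{A}_n^k)$ by the number of times each index occurs, and average over one row of the matrix. This gives a single identity, which yields both the closed form and the almost sure convergence. The proof uses no trees, generating functions or concentration inequalities, and it does not treat the mean and the variance separately.

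*Keywords:* random matrices; variance profile; method of moments

*Mathematics Subject Classification:* Primary 15B52; Secondary 60B20

## 1. Introduction

We first fix the notation and the model. Write $\mathbb{N}=\{1,2,\ldots\}$, $\mathbb{N}_0=\mathbb{N}\cup\{0\}$ and $[n]=\{1,\ldots,n\}$, and let $e_1,\ldots,e_n$ be the coordinate vectors of $\mathbb{R}^n$. Random quantities are set in boldface. Let $\Psi=\{\sigma_i\colon i\in\mathbb{N}\}$ be a sequence of positive numbers. Let $\mathbf{a}_{ij}$, $i\le j$, be independent real random variables, put $\mathbf{a}_{ji}=\mathbf{a}_{ij}$, and form $\mathbf{A}_n=(\mathbf{a}_{ij}/\sqrt n)_{i,j=1}^n$. The hypotheses are the following.

> **Assumption 1 (Zero mean).** For every $i$ and $j$, $\mathbb{E}\{\mathbf{a}_{ij}\}=0$.
>
> **Assumption 2 (Uniform bound).** There is a constant $K$ such that $|\mathbf{a}_{ij}|\le K$ almost surely, for every $i$ and $j$.
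>
> **Assumption 3 (Rank-one variances).** For every $i$ and $j$, $\mathbb{E}\{\mathbf{a}_{ij}^2\}=\sigma_i\sigma_j$.
>
> **Assumption 4 (Convergent power means).** For every $k\in\mathbb{N}$, the averages $\Lambda_k^{(n)}=\frac1n\sum_{i=1}^n\sigma_i^k$ tend to a limit $\Lambda_k$ as $n\to\infty$.

Taking $i=j$ in Assumptions 2 and 3 gives $\sigma_i\le K$, and hence $\Lambda_k\le K^k$.

### 1.1. Background and related work

The theorem proved here is due to Preciado and Rahimian [12, Theorem 1], who assume in addition that $\max_{i\le n}\sigma_i/\min_{i\le n}\sigma_i=O(\log n)$. For constant $\Psi$ it is Wigner's semicircle law [16], in the almost sure form that goes back to Arnold [3]; see [10] for a survey. More general variance profiles are treated by Shlyakhtenko [13], Anderson and Zeitouni [2], and Zhu [17]. Theorem 3.2 of [17] expresses the limiting moments as sums over trees, and already gives convergence without the growth condition. The contribution of this paper is therefore the proof.

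The simplest earlier route that we know is the trace method, as in [12], [17] or [1, Section 2.1]. It needs four separate arguments:

1. A graph argument shows that the leading closed walks traverse a tree twice.
2. A bijection encodes these walks by rooted ordered trees.
3. The trees are counted by degree distribution. This step produces the closed form, and [12] takes it from [14, Theorem 5.3.10].
4. The fluctuations are bounded, by studying the graphs formed by two or four walks [1, 17] or by Talagrand's inequality [12].

Alternatively, one can identify the limit through a self-consistent equation or as a free multiplicative convolution; see [12, Appendices B and C], and [5, 6] for related random graphs. This requires a convergence theorem first, and then the inversion of a power series. In the proof below, all four arguments are replaced by one identity (Lemma 1) and a short induction (Lemma 2).

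Several ingredients have classical sources. Deleting an index that occurs only once is a familiar step in proofs of the semicircle law; see, for instance, [9, Section 4.1]. Averaging over one row is standard in the resolvent method, where indices that occur only once also drive the fluctuation averaging estimates [7]. The factor $(s-1)!$ in (4) below is the number of labeled plane trees with $s$ edges and prescribed degrees, a count that goes back to [8, 15]; see [4] for a related symmetry. Our check of its recursion is modeled on the leaf-removal proof of Cayley's formula (see [11]). No result from these works is used.

The step that we have not found in the literature is to apply this recursion to the random sums themselves, before taking expectations. Their errors then obey the same recursion, and this forces most pairs of errors to be orthogonal.

### 1.2. Main result

Let $\lambda_1(\mathbf{A}_n)\le\cdots\le\lambda_n(\mathbf{A}_n)$ be the eigenvalues of $\mathbf{A}_n$. The *empirical spectral distribution* is $\mathbf{F}_n(x)=\frac1n\operatorname{card}\{i\colon\lambda_i(\mathbf{A}_n)\le x\}$, and its moments are

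$$\mathbf{m}_k^{(n)}=\int x^k\,d\mathbf{F}_n(x)=\frac1n\operatorname{trace}(\mathbf{A}_n^k).$$

For $s\in\mathbb{N}$, let $\mathcal{R}_s=\{(r_1,\ldots,r_s)\in\mathbb{N}_0^s\colon \sum_j r_j=s+1,\ \sum_j jr_j=2s\}$.

**Theorem 1.** (Main result.) *Under Assumptions 1 to 4, there is exactly one probability distribution $F$ whose moments are*

$$m_{2s}=\sum_{(r_1,\ldots,r_s)\in\mathcal{R}_s}\frac{2}{s+1}\binom{s+1}{r_1,\ldots,r_s}\Lambda_1^{r_1}\cdots\Lambda_s^{r_s},\qquad m_{2s-1}=0\qquad(s\in\mathbb{N}),\tag{1}$$

*together with $m_0=1$. With probability one, $\mathbf{F}_n$ converges weakly to $F$ as $n\to\infty$. In particular, $\int f\,d\mathbf{F}_n\to\int f\,dF$ almost surely for every bounded continuous $f$.*

The last two assertions are the two modes of convergence stated in [12].

## 2. Proof of the main result

We split $\mathbf{m}_k^{(n)}$ into an explicit deterministic term and a remainder. Subsection 2.3 shows that the remainder has mean square $O(n^{-2})$, and Subsection 2.4 shows that the deterministic term tends to $m_k$. Constants implied by $O(\cdot)$ depend only on $k$ and $K$.

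### 2.1. Moments and convergence

To pass from moments to distributions we use a textbook fact about deterministic sequences. Its proof is recalled in Appendix A.

**Theorem 2.** (The method of moments.) *Let $F_n$ be probability distributions on $\mathbb{R}$ with finite moments, such that $\int x^k\,dF_n\to m_k\in\mathbb{R}$ for every $k\in\mathbb{N}$. Suppose that $m_{2s}\le R^{2s}$ for some $R>0$ and all $s\in\mathbb{N}$. Then exactly one probability distribution $F$ has the moments $m_k$, and $F_n$ converges weakly to $F$.*

### 2.2. Combinatorial preliminaries

Fix $n$. A *closed walk* of length $k\ge1$ is a sequence $w=(i_1,\ldots,i_k)\in[n]^k$. Its *weight* is

$$\mathbf{a}_w=\mathbf{a}_{i_1i_2}\mathbf{a}_{i_2i_3}\cdots\mathbf{a}_{i_ki_1},$$

which means $\mathbf{a}_{i_1i_1}$ when $k=1$. Its *visit vector* $d\in\mathbb{N}_0^n$ records the number $d_u$ of occurrences of each index $u$ in $w$.

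For a nonzero $d\in\mathbb{N}_0^n$, let $|d|=\sum_u d_u$, let $p(d)$ be the number of nonzero coordinates, and let $\sigma^d=\prod_u\sigma_u^{d_u}$. Write $\mathcal{W}(d)$ for the set of closed walks with visit vector $d$, and put

$$\mathbf{x}_d=\frac1{|d|}\sum_{w\in\mathcal{W}(d)}\mathbf{a}_w.\tag{2}$$

For every index $u$,

$$\sum_{w\in\mathcal{W}(d)\colon i_1=u}\mathbf{a}_w=d_u\,\mathbf{x}_d.\tag{3}$$

Indeed, cyclic shifts preserve weights, so the left side is unchanged if the condition $i_1=u$ is replaced by $i_t=u$. Adding over the $|d|$ positions $t$ counts each walk $d_u$ times.

Call $d$ *dominant* if $|d|=2p(d)-2$, that is, if $|d|=2s$ and $p(d)=s+1$ for some $s\in\mathbb{N}$. Define

$$c_d=\begin{cases}(s-1)!\,\sigma^d&\text{if $d$ is dominant and }|d|=2s,\\[2pt] 0&\text{if $d$ is not dominant,}\end{cases}\qquad\quad \mathbf{y}_d=\mathbf{x}_d-c_d.\tag{4}$$

Expanding the trace gives $\mathbf{m}_k^{(n)}=n^{-k/2-1}\sum_{w\in[n]^k}\mathbf{a}_w$. Hence

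$$\mathbf{m}_k^{(n)}=\mu_k^{(n)}+\frac{k}{n^{k/2+1}}\sum_{|d|=k}\mathbf{y}_d,\qquad\text{where}\quad \mu_k^{(n)}=\frac{k}{n^{k/2+1}}\sum_{|d|=k}c_d.\tag{5}$$

### 2.3. The trace method, one row at a time

Assumptions 1 to 3 are in force throughout this subsection. Let $\mathbb{E}_v$ denote the average over row $v$, that is, the conditional expectation given all $\mathbf{a}_{ij}$ with $i\ne v$ and $j\ne v$.

**Lemma 1.** (Removing a row.) *If $d_v=1$, then*

$$\mathbb{E}_v\{\mathbf{y}_d\}=\sum_{u\colon d_u\ge2}(d_u-1)\,\sigma_u\sigma_v\,\mathbf{y}_{d-e_u-e_v}.\tag{6}$$

*Proof.* Let $k=|d|$. If $k\le2$, the sum is empty, and $\mathbf{y}_d$ is either $\mathbf{a}_{vv}$ or $\mathbf{a}_{uv}^2-\sigma_u\sigma_v$ for some $u\neq v$. Both sides then vanish. For $k\ge3$, we show that $\mathbf{x}$ and $c$ each satisfy (6).

By (3), $\mathbf{x}_d$ is the total weight of the walks $(v,i_2,\ldots,i_k)\in\mathcal{W}(d)$. In such a weight, the only factors from row $v$ are $\mathbf{a}_{vi_2}$ and $\mathbf{a}_{i_kv}$. If $i_2\ne i_k$, their product has mean zero. If $i_2=i_k=u$, then $d_u\ge2$, their product has mean $\sigma_u\sigma_v$, and the other factors form the weight of $(i_2,\ldots,i_{k-1})$. Each walk in $\mathcal{W}(d-e_u-e_v)$ that starts at $u$ arises exactly once in this way. By (3) again, these walks have total weight $(d_u-1)\mathbf{x}_{d-e_u-e_v}$. So $\mathbf{x}$ satisfies (6).

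When $d_u\ge2$, subtracting $e_u+e_v$ lowers $|d|$ by two and $p(d)$ by one. Thus $d-e_u-e_v$ is dominant exactly when $d$ is. If $d$ is not dominant, both sides of (6) vanish for $c$. If $d$ is dominant, then $k=2s$ with $s\ge2$, and the right side is

$$(s-2)!\,\sigma^d\sum_{u\colon d_u\ge2}(d_u-1)=(s-2)!\,\sigma^d\,\bigl(|d|-p(d)\bigr)=(s-1)!\,\sigma^d=c_d.\qquad\square$$

**Lemma 2.** (Orthogonality.) *If $d,d'\in\mathbb{N}_0^n$ are nonzero and $|d+d'|<2p(d+d')$, then $\mathbb{E}\{\mathbf{y}_d\,\mathbf{y}_{d'}\}=0$.*

*Proof.* We use strong induction on $|d+d'|$. The inequality forces some coordinate of $d+d'$ to equal one, so by symmetry we may assume that $d_v=1$ and $d'_v=0$. Then $\mathbf{y}_{d'}$ involves no entry of row $v$, and Lemma 1 gives

$$\mathbb{E}\{\mathbf{y}_d\,\mathbf{y}_{d'}\}=\sum_{u\colon d_u\ge2}(d_u-1)\,\sigma_u\sigma_v\,\mathbb{E}\{\mathbf{y}_{d-e_u-e_v}\,\mathbf{y}_{d'}\}.$$

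If the sum is empty, we are done. Otherwise, in each term both vectors are nonzero, and both sides of the assumed inequality have dropped by two. Each term therefore vanishes by the induction hypothesis. $\square$

**Theorem 3.** (The remainder is small.) *Under Assumptions 1 to 3, $\mathbb{E}\{(\mathbf{m}_k^{(n)}-\mu_k^{(n)})^2\}=O(n^{-2})$ for every $k\in\mathbb{N}$.*

*Proof.* By (5), this expectation equals

$$\frac{k^2}{n^{k+2}}\sum_{|d|=|d'|=k}\mathbb{E}\{\mathbf{y}_d\,\mathbf{y}_{d'}\}.$$

By Lemma 2, only pairs with $p(d+d')\le k$ contribute. There are $O(n^k)$ of them, since the support of $d+d'$ can be chosen in at most $n^k$ ways, and then the pair in at most $(k+1)^{2k}$ ways. Each term is $O(1)$, since $|\mathbf{x}_d|$ and $c_d$ are at most $k!\,K^k$. $\square$

**Remark 1.** The constant $c_d$ need not be the mean of $\mathbf{x}_d$. For example, $d=2e_1$ gives $\mathbf{x}_d=\mathbf{a}_{11}^2/2$ and $c_d=0$. Theorem 3 bounds the bias and the variance together, which is why the expected moments never have to be computed.

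### 2.4. Summing the dominant terms

Let $m_{k,n}$ be the expression for $m_k$ in (1), with each $\Lambda_j$ replaced by $\Lambda_j^{(n)}$.

**Theorem 4.** (The deterministic term.) *Under Assumptions 1 to 3, $\mu_k^{(n)}=m_{k,n}+O(1/n)$ for every $k\in\mathbb{N}$.*

*Proof.* For odd $k$, both $\mu_k^{(n)}$ and $m_{k,n}$ are zero. Let $k=2s$, and let $\mathcal{J}_s$ be the set of $(j_0,\ldots,j_s)\in\mathbb{N}^{s+1}$ with sum $2s$. A dominant $d$ with $|d|=2s$ can be written in exactly $(s+1)!$ ways as $j_0e_{i_0}+\cdots+j_se_{i_s}$, with $j\in\mathcal{J}_s$ and distinct $i_0,\ldots,i_s\in[n]$. Since $2s\,(s-1)!/(s+1)!=2/(s+1)$,

$$\mu_{2s}^{(n)}=\frac{2}{s+1}\sum_{j\in\mathcal{J}_s}\frac1{n^{s+1}}\sum_{i_0,\ldots,i_s\text{ distinct}}\sigma_{i_0}^{j_0}\cdots\sigma_{i_s}^{j_s}.$$

Allowing repeated indices adds $O(n^s)$ terms to the inner sum, each at most $K^{2s}$. Therefore

$$\mu_{2s}^{(n)}=\frac{2}{s+1}\sum_{j\in\mathcal{J}_s}\Lambda_{j_0}^{(n)}\cdots\Lambda_{j_s}^{(n)}+O(1/n).\tag{7}$$

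The entries of $j\in\mathcal{J}_s$ lie in $[s]$. If $r_l$ of them equal $l$, then $(r_1,\ldots,r_s)\in\mathcal{R}_s$, and each element of $\mathcal{R}_s$ arises from $\binom{s+1}{r_1,\ldots,r_s}$ sequences $j$. So the main term of (7) is $m_{2s,n}$. $\square$

*Proof of Theorem 1.* By Theorem 3, the series $\sum_n(\mathbf{m}_k^{(n)}-\mu_k^{(n)})^2$ has finite expectation, so its terms tend to zero almost surely. By Theorem 4 and Assumption 4, $\mu_k^{(n)}\to m_k$. Hence there is one event of probability one on which $\mathbf{m}_k^{(n)}\to m_k$ for all $k\in\mathbb{N}$. Since $\operatorname{card}(\mathcal{J}_s)=\binom{2s-1}{s}\le4^s$ and $\Lambda_j\le K^j$, passing to the limit in (7) gives $m_{2s}\le(2K)^{2s}$. Theorem 2, applied at each point of this event, completes the proof. $\square$

## 3. Bounds on the spectral moments of finite matrices

Theorems 3 and 4 concern one value of $n$ at a time, and do not use Assumption 4. Combined by the triangle inequality, they show how accurate the closed form is for a finite matrix.

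**Corollary 1.** (Mean square error of the closed form.) *Under Assumptions 1 to 3, for each $k\in\mathbb{N}$ there is a constant $C$, depending only on $k$ and $K$, such that*

$$\mathbb{E}\bigl\{(\mathbf{m}_k^{(n)}-m_{k,n})^2\bigr\}\le C/n^2\qquad\text{for all }n\in\mathbb{N}.$$

**Remark 2.** No relation between matrices of different sizes was used. Theorem 1 thus remains true when $\mathbf{a}_{ij}$ and $\sigma_i$ depend on $n$, provided that the matrices are defined on a common probability space and Assumptions 1 to 4 hold with a fixed $K$. This includes the profile $\sigma_i=e^{-4i/n}$ from the simulations in [12].

## 4. Conclusions

We have proved the theorem of Preciado and Rahimian for independent, centered, uniformly bounded entries with variances $\sigma_i\sigma_j$ and convergent power means, without their growth condition. The argument rests on the identity (6). The rank-one pattern is used there to give every term of the deterministic recursion the same monomial $\sigma^d$, and the coefficients add up to $s-1$ for every dominant $d$ with $|d|=2s$. This accounts for the closed form (1). The same identity leaves only $O(n^k)$ pairs of errors that are not orthogonal, which accounts for the almost sure convergence.

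## Appendix A. The method of moments

*Proof of Theorem 2.* The second moments of the $F_n$ are bounded, so the sequence is tight. By Helly's selection theorem, every subsequence has a further subsequence that converges weakly to a probability distribution. For $T>0$,

$$\int_{|x|>T}|x|^k\,dF_n\le T^{-k}\sup_{l}\int x^{2k}\,dF_l,$$

so $x^k$ is uniformly integrable, and every such limit has the moments $m_k$.

Any probability distribution with these moments gives mass at most $(R/T)^{2s}$ to $\{|x|>T\}$, for every $s$. It is therefore supported in $[-R,R]$. By the Weierstrass approximation theorem, two distributions on $[-R,R]$ with the same moments coincide. Thus $F$ exists and is unique, and every subsequential limit equals $F$. It follows that $F_n$ converges weakly to $F$. $\square$

## References

[1] Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

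[2] Anderson, G. W. and Zeitouni, O. (2006). A CLT for a band matrix model. *Probab. Theory Related Fields* **134**, 283–338.

[3] Arnold, L. (1967). On the asymptotic distribution of the eigenvalues of random matrices. *J. Math. Anal. Appl.* **20**, 262–268.

[4] Bernardi, O. and Morales, A. H. (2012). Counting trees using symmetries. arXiv:1206.0598.

[5] Chakrabarty, A., Hazra, R. S., den Hollander, F. and Sfragara, M. (2018). Spectra of adjacency and Laplacian matrices of inhomogeneous Erdős–Rényi random graphs. arXiv:1807.10112.

[6] Dembo, A., Lubetzky, E. and Zhang, Y. (2016). Empirical spectral distributions of sparse random graphs. arXiv:1610.05186.

[7] Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2013). The local semicircle law for a general class of random matrices. *Electron. J. Probab.* **18**, no. 59.

[8] Harary, F., Prins, G. and Tutte, W. T. (1964). The number of plane trees. *Indag. Math.* **26**, 319–329.

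[9] Hiai, F. and Petz, D. (2000). *The Semicircle Law, Free Random Variables and Entropy.* American Mathematical Society.

[10] Kirsch, W. and Kriecherbauer, T. (2016). Sixty years of moments for random matrices. arXiv:1612.06725.

[11] Moon, J. W. (1970). *Counting Labelled Trees.* Canadian Mathematical Monographs 1.

[12] Preciado, V. M. and Rahimian, M. A. (2014). Spectral moments of random matrices with a rank-one pattern of variances. arXiv:1409.5396.

[13] Shlyakhtenko, D. (1996). Random Gaussian band matrices and freeness with amalgamation. *Internat. Math. Res. Notices* **1996**, 1013–1025.

[14] Stanley, R. P. (1999). *Enumerative Combinatorics*, Vol. 2. Cambridge University Press.

[15] Tutte, W. T. (1964). The number of planted plane trees with a given partition. *Amer. Math. Monthly* **71**, 272–277.

[16] Wigner, E. P. (1955). Characteristic vectors of bordered matrices with infinite dimensions. *Ann. of Math.* **62**, 548–564.

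[17] Zhu, Y. (2018). A graphon approach to limiting spectral distributions of Wigner-type matrices. arXiv:1806.11246.
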